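# Min-cutcond/max-multicut beyond series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornaz proved that the minimum amount of demand whose removal restores the cut-condition equals the maximum weight of a multicut, for all integer weights, exactly in series–parallel graphs. We ask when the ratio of these two numbers is bounded.

On a class of graphs closed under minors and 2-sums, the worst ratio is 1 if the class excludes $K_4$, it is 2 if the class contains $K_4$ but not $K_5$, and it is infinite otherwise. If only the support graph is restricted, the ratio is bounded if and only if its subtrees have a bounded number of leaves. For a tree with $\ell$ leaves, the worst ratio is exactly $\lceil \ell/2\rceil$. If only the demand graph is restricted, the ratio is bounded if and only if its matchings have bounded size.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with integer weight $w\in\mathbb Z^E$. Following Cornaz [5], we read $(G,w)$ as a multiflow instance. An edge $e$ with $w_e>0$ is a *demand* of amount $w_e$, and an edge $f$ with $w_f<0$ is a *link* of capacity $|w_f|$. The links form the *support graph*, and the set $R$ of demands forms the *demand graph*. A *multicut* is the set of edges between distinct parts of a partition of $V$, and it is a *cut* if there are at most two parts. The largest weights of a cut and of a multicut are denoted by max-cut$(G,w)$ and max-multicut$(G,w)$.

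The *cut-condition* requires that no cut have positive weight. When it fails, some demand has to be given up. The *minimum cut-condition problem* of [5] is

$$\text{min-cutcond}(G,w):=\min\{\,l(R):\ l\in\mathbb Z^R,\ 0\le l_e\le w_e,\ l(D\cap R)\ge w(D)\text{ for every cut }D\,\}.$$

Likewise, min-mflowloss$(G,w)$ is the least number of units of demand to be removed so that the rest can be routed by an integer multiflow. One has

$$\text{max-cut}\ \le\ \text{max-multicut}\ \le\ \text{min-cutcond}\ \le\ \text{min-mflowloss}.\tag{1}$$

Cornaz [5] proved that the last three numbers coincide if $G$ is series–parallel, and that the middle inequality is strict for some $w$ otherwise. This refines Chopra's description of the multicut polytope [4], and it was strengthened to box-TDIness in [6]. Lange [15] studied the sign patterns for which the underlying linear relaxation is exact. Seymour [18] proved that the cut-condition is sufficient for an integer multiflow if $G$ has no $K_5$ minor and $w$ is *Eulerian*, that is, the weights at each vertex have an even sum. Maximizing integer demands under the cut-condition is NP-hard for planar $G$ [13], see also [9, Section 2]. The minimum cut-condition problem is an inverse optimization problem in the sense of [12], since one changes the weights until the empty cut is maximum.

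The usual approximate max-multiflow/min-multicut theorems compare the complementary quantities $w(R)-\text{min-mflowloss}$ and $w(R)-\text{max-multicut}$. These are within a constant factor of each other if the support graph is a tree [10] or if $G$ is planar [9,13]. Such a theorem allows an error proportional to the demand that is served, which may be enormous even when no multicut is overloaded by more than one unit. Results on flow-cut gaps, such as [3], assume that the cut-condition holds.

Now min-cutcond and max-multicut vanish together, in every graph. This suggests a question that does not seem to have been considered: *if no multicut is overloaded by more than $t$, can the cut-condition be restored by removing $O(t)$ units of demand?*

For an instance violating the cut-condition, call min-cutcond/max-multicut its *ratio*. Multiflow instances are classically restricted in three ways, and we consider each of them. Given a graph $F$ with at least one edge, we denote the supremum of the ratio by

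- $\rho(F)$, over the instances with $G=F$;
- $\rho_{\rm sup}(F)$, over those whose support graph is a subgraph of $F$;
- $\rho_{\rm dem}(F)$, over those whose demand graph is a subgraph of $F$.

Isolated vertices are disregarded. We prove the following.

- On a class closed under minors and 2-sums, the supremum of $\rho$ is $1$, $2$ or $\infty$, the thresholds being $K_4$ and $K_5$ (Theorem 3.1). In particular it is 2 for planar graphs, and infinite for graphs of tree-width at most 4.
- If $\ell$ is the largest number of leaves of a subtree of $F$, then $\lceil\ell/2\rceil\le\rho_{\rm sup}(F)=O(\ell^4)$. The lower bound is the exact value when $F$ is a forest (Theorem 4.1).
- If $\nu$ is the largest size of a matching of $F$, then $\nu/14<\rho_{\rm dem}(F)\le 2^{2\nu-1}$ (Theorem 5.1).

Thus the question is answered for every class of support graphs and for every class of demand graphs. We do not determine the exact growth of $\rho_{\rm sup}$ and $\rho_{\rm dem}$. Nor do we classify the minor-closed classes that are not closed under 2-sums; for instance, the case of toroidal graphs is left open.

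Section 2 reduces upper bounds to finding a few demands that meet all maximum cuts, and it gives the basic example. Sections 3, 4 and 5 deal with $\rho$, $\rho_{\rm sup}$ and $\rho_{\rm dem}$ in turn. Section 3 also characterizes the graphs without $K_5$ minor by an approximate min–max relation for the multiflow loss.

## 2. Preliminaries

### 2.1. Basics

Graphs are finite and loopless, and they may have parallel edges. Edges of weight 0 are ignored, and parallel edges of the same sign may be merged. A *2-sum* of two graphs is obtained by identifying an edge of one with an edge of the other, and deleting this edge.

For $S\subseteq V$, let $\delta(S)$ be the cut with shore $S$, and put $g(S):=w(\delta(S))$. Let $w(A,B)$ be the total weight of the edges between two disjoint sets $A$ and $B$. We use the identities

$$g(S)+g(S')=g(S\triangle S')+2w(\delta(S)\cap\delta(S')),\tag{2}$$

$$g(S)+g(S')=g(S\cap S')+g(S\cup S')+2w(S\setminus S',S'\setminus S).\tag{3}$$

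A union of cuts is a multicut. The multicut $D$ of a partition $V_1,\dots,V_k$ satisfies

$$2w(D)=g(V_1)+\dots+g(V_k).\tag{4}$$

So the cut-condition makes every multicut nonpositive, which gives the middle inequality of (1).

A weighting of a minor of $G$ extends to $G$, as in [5]: give weight 0 to the deleted edges, and turn the contracted edges into links whose capacity exceeds the total demand. A multicut containing such a link is negative, both before and after any removal of demand. Hence

$$\text{this extension changes neither max-multicut nor min-cutcond.}\tag{5}$$

### 2.2. Notation and preliminary results

A set of demands *meets* a family of cuts if each cut of the family contains one of these demands. A *reduction* of $w$ is a weight obtained from $w$ by removing some units of demand, possibly none.

**Lemma 2.1.** *Suppose that, for every reduction of $w$ violating the cut-condition, some set of at most $h$ demands meets all maximum cuts. Then $\text{min-cutcond}(G,w)\le h\cdot\text{max-cut}(G,w)$.*

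**Proof.** Remove one unit from each demand of the set. Every maximum cut loses weight and no cut gains weight. So max-cut, which is an integer, decreases by at least one. Repeat until it is zero. $\square$

**Lemma 2.2.** *If the cut-condition fails, then any two maximum cuts, distinct or not, have a demand in common.*

**Proof.** Let $t>0$ be their weight. By (2), their intersection has weight at least $t/2$. $\square$

**Example 1.** Let $m\ge3$. Take a star with $m$ leaves whose edges are links of capacity $m-2$, and join every two leaves by a unit demand. A multicut separating exactly $j$ leaves from the center has weight at most

$$j(m-j)+\binom j2-j(m-2)=\frac{j(3-j)}2\le1 .$$

The cut around each leaf has weight 1, and each demand lies in only two of these $m$ cuts. Therefore max-multicut $=1$ and min-cutcond $\ge\lceil m/2\rceil$. The underlying graph is $K_{m+1}$.

A maximal forest of the demand graph meets every cut that contains a demand. Hence Lemma 2.1 gives, for every instance,

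$$\text{min-cutcond}(G,w)\le\min\{|V|-1,\,|R|\}\cdot\text{max-cut}(G,w).\tag{6}$$

Together with Example 1, this shows that $\lfloor n/2\rfloor\le\rho(K_n)\le n-1$.

## 3. Classes closed under minors and 2-sums

**Theorem 3.1.** *Let $\mathcal G$ be a class of graphs, not all edgeless, that is closed under minors and 2-sums. Then*

$$\sup_{G\in\mathcal G}\rho(G)=\begin{cases}1&\text{if }K_4\notin\mathcal G,\\ 2&\text{if }K_4\in\mathcal G\text{ and }K_5\notin\mathcal G,\\ \infty&\text{if }K_5\in\mathcal G.\end{cases}$$

We first deduce the theorem from Propositions 3.2 and 3.3 below.

**Proof of Theorem 3.1.** The first case is the theorem of Cornaz [5, Theorem 3.1]. In the second case, Example 1 with $m=3$ gives the lower bound, and Proposition 3.2 gives the upper bound. In the third case, $\mathcal G$ contains all the graphs of Proposition 3.3. $\square$

The upper bound holds more generally for signed graphs. A circuit is *odd* in $(G,R)$ if it contains an odd number of edges of $R$. A *minor* of $(G,R)$ is obtained by deleting edges or vertices, contracting edges outside $R$, and replacing $R$ by $R\triangle D$ for cuts $D$. The *odd-$K_5$* is $(K_5,E(K_5))$. Each set $R\triangle D$ meets all odd circuits, and each minimal set meeting all odd circuits has this form [17, Chapter 75]. We need the following theorem of Geelen and Guenin [11]:

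> If all degrees of a signed graph are even and it has no odd-$K_5$ minor, then the maximum number of edge-disjoint odd circuits equals the minimum number of edges meeting all odd circuits.

**Proposition 3.2.** *If $(G,R)$ has no odd-$K_5$ minor, then*

$$\text{min-cutcond}(G,w)\le2\cdot\text{max-cut}(G,w).$$

*If in addition $w$ is Eulerian, then $\text{min-mflowloss}(G,w)\le\frac32\,\text{max-cut}(G,w)$.*

**Proof.** Put $t:=\text{max-cut}(G,w)$. For every cut $D$ we have $\sum_{e\in R\triangle D}|w_e|=w(R)-w(D)$. Apply the theorem of Geelen and Guenin after replacing each edge $e$ by $2|w_e|$ parallel copies, and divide by two. We get numbers $y_C\ge0$, indexed by the odd circuits of $(G,R)$, such that

$$\sum_Cy_C=w(R)-t\qquad\text{and}\qquad\sigma_e:=|w_e|-\sum_{C\ni e}y_C\ge0\quad\text{for all }e\in E.$$

Summing $\sigma_e$ over the demands yields

$$t=\sigma(R)+\sum_Cy_C\,(|C\cap R|-1).\tag{7}$$

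Let $D$ be any maximum cut and let $T:=R\triangle D$. Then

$$\sum_Cy_C=\sum_{e\in T}|w_e|=\sigma(T)+\sum_Cy_C|C\cap T|.$$

Since $T$ meets every odd circuit, it follows that

$$\sigma(T)=0,\quad\text{and}\quad|C\cap T|=1\text{ whenever }y_C>0.\tag{8}$$

Suppose that $t>0$. By (7), either some demand $e$ has $\sigma_e>0$, or some circuit $C$ with $y_C>0$ contains at least three demands. The demands outside $D$ belong to $T$. So in the first case, (8) shows that $e$ lies in every maximum cut. In the second case, it shows that a maximum cut misses at most one demand of $C$, so any two demands of $C$ meet all maximum cuts. The hypothesis is inherited by reductions of $w$, and Lemma 2.1 applies with $h=2$.

If $w$ is Eulerian, then $|w_e|$ copies of each edge suffice, so $y$ can be chosen integer. The circuits with exactly one demand then form an integer multiflow. The amount of demand that it leaves unserved is

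$$\sigma(R)+\sum_{C:\,|C\cap R|\ge3}y_C|C\cap R|.$$

By (7), this is at most $\frac32t$. $\square$

For $t=0$, the last paragraph is the usual derivation of a multiflow from a packing of odd circuits, see [17].

To amplify the effect of $K_5$ we use recursive substitution. This is a familiar device for flow-cut gaps [3,16], and here it is applied to the demands.

**Proposition 3.3.** *For every $d\ge0$ there is an instance $W_d$ on $4^d+1$ vertices, with weights $\pm1$, such that max-multicut $=1$ and min-cutcond $\ge2^d$. Its graph is a subgraph of a graph built from copies of $K_5$ by 2-sums.*

**Proof.** Each $W_d$ has two distinguished vertices, its *poles*. Let $W_0$ be a unit demand between the poles. To build $W_{d+1}$, take five vertices $a,b,c,r,s$, with poles $a$ and $r$, and take the unit links $as$, $br$, $bs$, $cr$, $cs$. On each of the four pairs $ab$, $ac$, $bc$, $rs$, attach a new copy of $W_d$ by its poles.

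By induction, $W_d$ has $4^d+1$ vertices, and for $d\ge1$, adding an edge between its poles gives an iterated 2-sum of copies of $K_5$. We prove two further claims by induction, both being clear for $d=0$.

(a) We have $g(S)\le1$ if $S$ separates the poles, and $g(S)\le0$ otherwise.

(b) Every set of fewer than $2^d$ demands is disjoint from some cut of weight 1.

Consider a vertex set $S$ of $W_{d+1}$. Put $x_{uv}=1$ if $S$ separates $u$ from $v$, and $x_{uv}=0$ otherwise. Suppose that $S$ contains $i$ of the vertices $a,b,c$ and $j$ of the vertices $r,s$. Applying (a) to the four copies gives

$$g(S)\le x_{ab}+x_{ac}+x_{bc}+x_{rs}-x_{as}-x_{br}-x_{bs}-x_{cr}-x_{cs}=x_{ar}-(i-j)(i-j-1).\tag{9}$$

The last product is nonnegative (this is the pentagonal inequality [7]), which proves (a).

Now let $X$ be a set of fewer than $2^{d+1}$ demands. Call a copy *heavy* if it contains at least $2^d$ of them. At most one copy is heavy. The right-hand side of (9) equals 1 for each of the sets $\{a\}$, $\{b,r\}$, $\{c,r\}$. Among the four pairs carrying a copy, these sets separate respectively

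$$\{ab,ac\},\qquad\{ab,bc,rs\},\qquad\{ac,bc,rs\}.$$

No pair is in all three lists. So we can choose one of the three sets that does not separate the poles of a heavy copy.

Extend this set as follows. A copy whose poles are on the same side is placed entirely on that side. In any other copy, take a cut of weight 1 disjoint from $X$. It separates the poles of the copy by (a), so one of its two shores agrees with the chosen set. The resulting cut of $W_{d+1}$ has weight 1 and avoids $X$, which proves (b).

By (b), we have min-cutcond $\ge2^d$ and max-multicut $\ge1$. At most two parts of a partition separate the poles, so (a) and (4) give max-multicut $\le1$. $\square$

Cornaz [5] asked whether theorems on the sufficiency of the cut-condition can be turned into min–max relations. Seymour's theorem has the following approximate counterpart, which holds on exactly the same graphs.

**Corollary 3.4.** *A graph $G$ has no $K_5$ minor if and only if*

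$$\text{min-mflowloss}(G,w)\le\tfrac32\,\text{max-multicut}(G,w)\quad\text{for every Eulerian }w.$$

*If $G$ has a $K_4$ minor, then no factor smaller than $\frac32$ is valid.*

**Proof.** Necessity follows from Proposition 3.2.

For sufficiency, weight $K_5$ with demands of amount 2 on $ab$, $ac$, $bc$, $rs$, and with links of capacity 2 on the six other edges. By the pentagonal inequality and (4), max-multicut $=0$. Each unit of demand needs at least two links, so a multiflow would use 16 units of capacity, while only 12 are available. Extend this weight as in (5), with even capacities, to any graph having a $K_5$ minor. The extension is Eulerian and has max-multicut $=0$. It has no multiflow, since a multiflow would survive the contractions.

For the last assertion, double the weights of Example 1 with $m=3$, and extend them in the same way. Then max-multicut $=2$. The three leaf cuts have weight 2 and each demand lies in two of them, so min-mflowloss $\ge$ min-cutcond $\ge3$. $\square$

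## 4. Support graphs

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. If $F$ has an edge and $\ell$ is the largest number of leaves of a subtree of $F$, then*

$$\lceil\ell/2\rceil\le\rho_{\rm sup}(F)\le\kappa\,\ell^4.$$

*If $F$ is a forest, then $\rho_{\rm sup}(F)=\lceil\ell/2\rceil$.*

Here the demands are arbitrary, so $G$ may contain arbitrarily large complete graphs, even when $\ell=2$. We split the support graph into a few paths, repair the cuts that lie within one path, and then repair all the others. Three lemmas are needed.

A *thread* of a graph is a sequence $v_1,\dots,v_q$ of vertices of degree 2 that are the inner vertices of a path $v_0v_1\dots v_{q+1}$. The edges of this path are the *edges of the thread*. An *interval* of the thread is a set $\{v_i,\dots,v_j\}$ with $1\le i\le j\le q$. The first lemma is a form of a known fact (compare [14]), and we include its short proof.

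**Lemma 4.2.** *Consider a connected simple graph with at least two vertices, whose subtrees have at most $\ell$ leaves. Its vertex set can be partitioned into at most $2\ell$ threads and at most $10\ell$ single vertices.*

**Proof.** Let $T$ be a spanning tree with as many leaves as possible, and let $B_0$ be the set of vertices whose degree in $T$ is not 2. Then $|B_0|\le2\ell$, and $T$ is a subdivision of a tree on $B_0$. Let $B$ consist of the vertices at distance at most 2 from $B_0$ in $T$. We have $|B|\le10\ell$, and $T-B$ consists of at most $2\ell$ paths.

These paths are threads unless some $u\notin B$ is incident with an edge $uv\notin T$. In that case, let $u,u',u''$ be the first three vertices of the path of $T$ from $u$ to $v$. All three have degree 2 in $T$. Consider the tree $T+uv-u'u''$. If $v=u''$, it gains the leaf $u'$ and loses none. Otherwise it gains the leaves $u'$ and $u''$, and loses at most $v$. Both cases contradict the choice of $T$. $\square$

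The second lemma is the main step. It is related to the box-covering theorem of Bárány and Lehel [2]. Its proof follows the scheme of Alon and Kleitman [1]: count intersecting pairs, apply duality, and round.

**Lemma 4.3.** *Let $V$ be partitioned into linearly ordered sets $V_1,\dots,V_p$. Let $\mathcal S$ be a family of subsets of $V$, each meeting every $V_i$ in an initial or a final segment, possibly empty. Suppose that $\delta(S)$ and $\delta(S')$ have a common demand for all $S,S'\in\mathcal S$, distinct or not. Then some set of at most $576p^4$ demands meets all the cuts $\delta(S)$, $S\in\mathcal S$.*

**Proof.** We may assume that $\mathcal S\ne\emptyset$ and that no two demands are parallel. Let $S_1,\dots,S_m$ be members of $\mathcal S$, with repetitions allowed, and let $d(u,v)$ be the number of indices $k$ such that $S_k$ separates $u$ from $v$. Let $\Delta$ be the maximum of $d(u,v)$ over the demands $uv$, so that $1\le\Delta\le m$. We claim that

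$$m\le72p^2\Delta.\tag{10}$$

The function $d$ satisfies the triangle inequality. It is additive along each $V_i$, because each $S_k$ changes side at most once along $V_i$. Divide $V_i$ into *blocks* according to the value of $\lfloor d(o_i,u)/\Delta\rfloor$, where $o_i$ is the first vertex of $V_i$. Altogether there are at most $p(m/\Delta+1)\le2pm/\Delta$ blocks, and each block is split by fewer than $\Delta$ of the sets $S_k$.

Call two blocks, possibly equal, *adjacent* if a demand joins them. Two blocks of $V_i$ adjacent to the same block contain vertices at distance less than $3\Delta$. So each block is adjacent to at most four blocks of $V_i$, and there are at most $8p^2m/\Delta$ ordered pairs of adjacent blocks.

Fix such a pair $A,A'$ and a demand $e$ joining them. If $\delta(S_k)$ contains some demand joining $A$ and $A'$, then either it contains $e$, or $S_k$ splits $A$ or $A'$. This happens for fewer than $3\Delta$ indices $k$. As each of the $m^2$ ordered pairs of cuts has a common demand,

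$$m^2\le\frac{8p^2m}{\Delta}\,(3\Delta)^2,$$

which is (10).

By (10), a fractional packing of the cuts $\delta(S)$, with capacity 1 on each demand, has value at most $72p^2$. Linear programming duality gives $y\in\mathbb R_+^R$ with

$$y(R)\le72p^2\quad\text{and}\quad y(\delta(S)\cap R)\ge1\text{ for all }S\in\mathcal S.\tag{11}$$

It remains to round $y$. Associate with each demand $uv$ two *points* $(u,v)$ and $(v,u)$, each of mass $y_{uv}$. Let $M_{ij}$ be the mass of the points in $V_i\times V_j$, so that $\sum_{i,j}M_{ij}\le144p^2$. By (11), we can choose for each $S\in\mathcal S$ a pair $(i,j)$ such that the set $Q_S$ of points in $(S\cap V_i)\times(V_j\setminus S)$ has mass at least $1/p^2$.

Group the sets $S$ according to $(i,j)$, and according to whether each of the two factors is an initial or a final segment. There are four groups for each $(i,j)$.

Fix a group. After reversing the order in either coordinate if necessary, both factors are initial segments. Among the points in $V_i\times V_j$, list those that are minimal in the product order, by increasing first coordinate. Their second coordinates then decrease. Hence each $Q_S$ contains a nonempty set of consecutive points of the list, and no other point of the list. Moreover, if two sets $Q_S$ share a point, then they share a point of the list.

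For intervals of a list, the minimum number of elements meeting all of them equals the maximum number of pairwise disjoint ones. Here this number is at most $p^2M_{ij}$, since disjoint intervals come from disjoint sets $Q_S$. Summing over all groups, at most $4p^2\cdot144p^2$ points meet all the sets $Q_S$. The corresponding demands meet all the cuts $\delta(S)$. $\square$

The third lemma repairs one thread. As in Frank's approach to connectivity augmentation [8], we first cover the deficiencies by weights on the vertices.

**Lemma 4.4.** *Let $P$ be a thread of the support graph, and let $\kappa_0:=576\cdot2^4$. One can remove at most $2\kappa_0\cdot\text{max-multicut}(G,w)$ units of demand so that $g(I)\le0$ for every interval $I$ of $P$.*

**Proof.** Choose disjoint intervals $I_1,\dots,I_k$, numbered along $P$, that maximize $\Phi:=\sum_jg(I_j)$. We first show that

$$\Phi\le2\cdot\text{max-multicut}(G,w).\tag{12}$$

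This is clear if $k\le1$. Otherwise, define a partition $A_1,\dots,A_k$ of $V$ as follows. For $j<k$, the part $A_j$ runs from the first vertex of $I_j$ to the vertex just before $I_{j+1}$, and $A_k$ is the rest of $V$. Define a second partition $B_1,\dots,B_k$ symmetrically. For $j>1$, the part $B_j$ runs from the vertex just after $I_{j-1}$ to the last vertex of $I_j$, and $B_1$ is the rest of $V$. Note that $A_j\cap B_j=I_j$ for all $j$.

The links of the first multicut are the $k$ links entering the intervals, and those of the second are the $k$ links leaving them. A demand between two distinct intervals lies in both multicuts. A demand from $I_j$ to a vertex outside all the intervals lies in at least one of them, because $A_j\cap B_j=I_j$. So the weights of the two multicuts sum to at least $\Phi$, which proves (12).

The incidence matrix of intervals and vertices is totally unimodular. By duality, there is $\pi\in\mathbb Z_+^P$ with $\pi(P)=\Phi$ and

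$$g(I)\le\pi(I)\quad\text{for every interval }I.\tag{13}$$

We decrease $\pi(P)$ one unit at a time, removing demand so as to maintain (13).

Choose $v$ with $\pi_v>0$, and let $\mathcal S$ be the family of intervals that contain $v$ and satisfy (13) with equality. For $I,I'\in\mathcal S$, the set $I\triangle I'$ consists of at most two intervals, with no link between them. Thus $g(I\triangle I')\le\pi(I\triangle I')$, and (2) gives

$$w(\delta(I)\cap\delta(I'))\ge\pi(I\cap I')>0.$$

So $\delta(I)$ and $\delta(I')$ have a common demand.

Apply Lemma 4.3 with $p=2$. The first ordered set is $V\setminus P$ in any order, followed by the vertices of $P$ up to $v$. The second is the rest of $P$. We obtain at most $\kappa_0$ demands meeting all the cuts $\delta(I)$, $I\in\mathcal S$. Remove one unit from each of them, and decrease $\pi_v$ by one.

Then (13) still holds, since the intervals containing $v$ that are not in $\mathcal S$ had slack at least one. After $\Phi$ steps we have $\pi=0$, and the lemma follows from (12). $\square$

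**Proof of Theorem 4.1.** The lower bound is trivial for $\ell=2$. For $\ell\ge3$, a subtree with $\ell$ leaves contracts to a star with $\ell$ leaves, so the bound follows from Example 1 and (5).

For the upper bounds, we may assume that the support graph is connected and has an edge. Indeed, let $G_1,\dots,G_k$ be the instances induced on its components, and let $R_0$ be the set of demands between distinct components. Then

$$\text{min-cutcond}(G,w)\le w(R_0)+\sum_i\text{min-cutcond}(G_i),$$

$$\text{max-multicut}(G,w)\ge w(R_0)+\sum_i\text{max-multicut}(G_i).$$

We also merge parallel links. Put $\mu:=\text{max-multicut}(G,w)$, and note that removing demand never increases max-multicut.

*General case.* Partition the support graph by Lemma 4.2, and apply Lemma 4.4 to each thread of the partition. This removes at most $4\kappa_0\ell\mu$ units. From now on, every interval $I$ of these threads has $g(I)\le0$.

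Call $S\subseteq V$ *simple* if $\delta(S)$ contains at most one edge of each thread. We claim that

$$\text{max-cut is attained by a simple set.}\tag{14}$$

Suppose that $\delta(S)$ contains two edges of a thread. Let $I$ be the interval between them, and put $S':=S\triangle I$. The links of $\delta(S')$ are those of $\delta(S)$ except these two. So $\delta(S')\cap\delta(I)$ contains no link, and (2) gives

$$g(S)\le g(S')+g(I)\le g(S').$$

Repeating this step proves (14).

Regard the threads and the single vertices as $p\le12\ell$ ordered sets. A simple set meets each of them in an initial or a final segment. If the cut-condition fails, then Lemmas 2.2 and 4.3 provide at most $576(12\ell)^4$ demands meeting all maximum cuts with a simple shore. Remove one unit from each. Since (14) holds for the new weights too, max-cut decreases. After at most $\mu$ such steps the cut-condition holds. In total we have removed at most $\bigl(4\kappa_0\ell+576(12\ell)^4\bigr)\mu$ units.

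*Forests.* Now the support graph is a tree $T$ with at most $\ell$ leaves. For a link $f$, let $D_f$ be the cut whose only link is $f$. Each demand of a cut $D$ lies in $D_f$ for some link $f\in D$. So $w(D)$ is at most the sum of $w(D_f)$ over the links $f\in D$, and it suffices to make every $D_f$ nonpositive.

The tree $T$ is a union of at most $\lceil\ell/2\rceil$ paths. To see this, pair up the leaves, using one leaf twice if their number is odd, so as to maximize the total length of the connecting paths. If an edge were uncovered, there would be a pair on each side of it, and exchanging partners would increase the total length.

For each of these paths $P$, consider the linear program

$$\min\{\,l(R):\ 0\le l_e\le w_e\ \ (e\in R),\quad l(D_f\cap R)\ge w(D_f)\ \ (f\in P)\,\}.\tag{15}$$

A demand lies in the cuts $D_f$ of consecutive edges of $P$, so the matrix is totally unimodular. Hence (15) and its dual have integer optimal solutions. Let $\lambda_f\in\mathbb Z_+$, $f\in P$, be the optimal dual variables of the cut constraints, and put $\Lambda_e:=\sum_{f:\,e\in D_f}\lambda_f$ for $e\in R$. The optimum equals

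$$\sum_{f\in P}\lambda_fw(D_f)-\sum_{e\in R}w_e\max\{0,\Lambda_e-1\}=\sum_{e\in R}w_e\min\{1,\Lambda_e\}-\sum_{f\in P}|w_f|\lambda_f.$$

This is at most the weight of the multicut $\bigcup_{\lambda_f>0}D_f$, and so at most $\mu$.

Take the coordinatewise maximum of the integer optimal solutions of (15) over all the paths. It makes every $D_f$ nonpositive, and it removes at most $\lceil\ell/2\rceil\mu$ units. $\square$

In a tree, each demand has only one path, and the conditions $w(D_f)\le0$ are exactly the capacity constraints. So min-cutcond equals min-mflowloss, and we obtain:

**Corollary 4.5.** *If the support graph is a tree with $\ell\ge2$ leaves, then*

$$\text{min-mflowloss}(G,w)\le\lceil\ell/2\rceil\cdot\text{max-multicut}(G,w).$$

*For every such tree, the factor is best possible.* $\square$

## 5. Demand graphs

**Theorem 5.1.** *If $F$ has an edge and $\nu$ is the largest size of a matching of $F$, then*

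$$\nu/14<\rho_{\rm dem}(F)\le2^{2\nu-1}.$$

The $2\nu$ ends of a maximum matching cover all the edges of $F$. So the theorem follows from the next two propositions.

**Proposition 5.2.** *If every demand has an end in a nonempty set $U\subseteq V$, then*

$$\text{min-cutcond}(G,w)\le2^{|U|-1}\cdot\text{max-cut}(G,w).$$

**Proof.** Suppose that the cut-condition fails, and fix $u_0\in U$. Classify the shores of maximum cuts that contain $u_0$ according to their intersection with $U$. There are at most $2^{|U|-1}$ classes. The hypothesis is inherited by reductions of $w$, so by Lemma 2.1 it is enough to meet each class with one demand.

If $S$ and $S'$ are in the same class, then $S\triangle S'$ is disjoint from $U$. So no demand joins $S\setminus S'$ to $S'\setminus S$. By (3), the sets $S\cap S'$ and $S\cup S'$ are also in the class. Therefore the class has a smallest member $A$ and a largest member $B$.

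By Lemma 2.2, the cuts $\delta(A)$ and $\delta(B)$ share a demand. Since $A\subseteq B$, this demand joins $A$ to $V\setminus B$. It thus lies in $\delta(S)$ for every $S$ in the class. $\square$

For the lower bound, we let many demands of Example 1 share a single demand edge.

**Proposition 5.3.** *For every $k\ge1$ there is an instance whose demands form a matching with at most $k$ edges, such that max-multicut $=1$ and min-cutcond $>k/14$.*

**Proof.** Put $j:=\lfloor k/14\rfloor$. If $j=0$, take a single unit demand. Otherwise, start from Example 1 with $m=\binom kj$, and name the leaves by the $j$-subsets of $\{1,\dots,k\}$.

Assign to each leaf $X$ a word $\gamma^X\in\{0,1\}^k$, so that distinct leaves receive words that differ in more than $2j$ coordinates. The greedy choice of Gilbert and Varshamov succeeds, because

$$\binom kj\sum_{i\le2j}\binom ki\le2^{(H(1/14)+H(1/7))k}<2^k.$$

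Here $H$ is the binary entropy function, with $H(1/14)<0.38$ and $H(1/7)<0.60$.

Add new vertices $z_i^0,z_i^1$ for $i=1,\dots,k$. For each demand $XY$, choose an index $i\notin X\cup Y$ at which the two words differ, say $\gamma^X_i=0$ and $\gamma^Y_i=1$. Replace the demand $XY$ by three edges:

$$\text{a unit link }Xz_i^0,\qquad\text{a unit demand }z_i^0z_i^1,\qquad\text{a unit link }z_i^1Y.\tag{16}$$

After merging parallel edges, the demands form a matching with at most $k$ edges.

The three edges (16) contribute at most 1 to the weight of a multicut. If $X$ and $Y$ are in the same part, they contribute at most 0, since the multicut cannot then contain the demand without one of the two links. So no multicut weighs more than the multicut induced by its partition in Example 1. Hence max-multicut $\le1$.

For a leaf $Z$, put

$$S_Z:=\{Z\}\cup\{\,z_i^{\gamma_i^Z}:\ i\notin Z\,\}.$$

We compute the contribution of the edges (16) to $g(S_Z)$. If $Z$ is $X$ or $Y$, then $\delta(S_Z)$ contains the demand and neither link, so the contribution is 1. For any other $Z$ it is 0: the cut contains none of the three edges if $i\in Z$, and it contains the demand and exactly one link if $i\notin Z$. Adding the link from $Z$ to the center of the star gives

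$$g(S_Z)=(m-1)-(m-2)=1.$$

In particular max-multicut $=1$.

Finally, $\delta(S_Z)$ contains no demand $z_i^0z_i^1$ with $i\in Z$. If at most $j$ units of demand are removed, then the indices of the affected demands all lie in some $j$-subset $Z$, and $\delta(S_Z)$ keeps its weight 1. Hence min-cutcond $\ge j+1>k/14$. $\square$

With (6), this gives the order of magnitude of the worst ratio in terms of the number of demand edges.

**Corollary 5.4.** *For every $k\ge1$, the supremum of the ratio over all instances with at most $k$ demand edges lies between $k/14$ and $k$.* $\square$

## References

[1] N. Alon, D.J. Kleitman, Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem, Adv. Math. 96 (1992) 103–112.

[2] I. Bárány, J. Lehel, Covering with Euclidean boxes, European J. Combin. 8 (1987) 113–119.

[3] C. Chekuri, F.B. Shepherd, C. Weibel, Flow-cut gaps for integer and fractional multiflows, J. Combin. Theory Ser. B 103 (2013) 248–273.

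[4] S. Chopra, The graph partitioning polytope on series-parallel and 4-wheel free graphs, SIAM J. Discrete Math. 7 (1994) 16–31.

[5] D. Cornaz, Max-multiflow/min-multicut for $G+H$ series-parallel, Discrete Math. 311 (2011) 1957–1967.

[6] D. Cornaz, R. Grappe, M. Lacroix, Trader multiflow and box-TDI systems in series–parallel graphs, Discrete Optim. 31 (2019) 103–114.

[7] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, 1997.

[8] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM J. Discrete Math. 5 (1992) 25–53.

[9] N. Garg, N. Kumar, A. Sebő, Integer plane multiflow maximisation: flow-cut gap and one-quarter-approximation, arXiv:2002.10927, 2020.

[10] N. Garg, V.V. Vazirani, M. Yannakakis, Primal-dual approximation algorithms for integral flow and multicut in trees, Algorithmica 18 (1997) 3–20.

[11] J.F. Geelen, B. Guenin, Packing odd circuits in Eulerian graphs, J. Combin. Theory Ser. B 86 (2002) 280–295.

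[12] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, J. Comb. Optim. 8 (2004) 329–361.

[13] C.-C. Huang, M. Mari, C. Mathieu, K. Schewior, J. Vygen, An approximation algorithm for fully planar edge-disjoint paths, arXiv:2001.01715, 2020.

[14] D.J. Kleitman, D.B. West, Spanning trees with many leaves, SIAM J. Discrete Math. 4 (1991) 99–106.

[15] J.-H. Lange, Flow-partitionable signed graphs, arXiv:2005.01536, 2020.

[16] J.R. Lee, P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, Discrete Comput. Geom. 43 (2010) 346–362.

[17] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[18] P.D. Seymour, Matroids and multicommodity flows, European J. Combin. 2 (1981) 257–290.
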